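# Axiomatic Barriers to Tractable Nominee Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Possible President problem, every party nominates one of its members, and the question is whether a given party can win for some choice of nominees. The problem is known to be NP-hard for many individual voting rules, among them Schulze voting. We show that three of Schulze voting's axioms already force this hardness. If a rule is independent of clones, Pareto efficient, and determined by the majority margins, then Possible President is NP-hard under Turing reductions, even for parties of size at most two. The same holds for every clone-independent refinement of such a rule. Here the number of voters is part of the input, and tied winners count as winners. None of the three axioms can be dropped unless NP has quasi-polynomial-time algorithms.

For composition-consistent rules we give a complete classification, for every fixed number of voters and every bound on the party size. It yields a computational version of Arrow's theorem: unless P = NP, a resolute composition-consistent rule admits efficient nominee selection only if it is a dictatorship or an inverse dictatorship.

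## 1 Introduction

A party that prepares for an election has to choose its nominee, and the best choice depends on what the other parties do. Faliszewski *et al.* [12] formalized this situation. In their Possible President problem, we know the voters' rankings of all potential candidates, each party nominates exactly one member, and we ask whether a distinguished party wins for some choice of nominees.

The problem is NP-hard for plurality [12, 18] and for broad families of other scoring rules [6, 21]. It is also NP-hard for Copeland and maximin voting [6, 20], for the uncovered set [16], and for Schulze voting [19]. Cechlárová, Rothe, Schierreich, and Schlotter [7] showed that Schulze elections are easy with two voters, and hard with three or more voters and parties of size two. They proposed to study further rules with good axiomatic properties, in particular ranked pairs, Split Cycle, and River. Necessary presidents [9] and stable nominations [8] have likewise been studied for specific rules and explicit families of rules.

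These results leave a basic question open. Could a better-designed rule keep the good properties of Schulze voting and make nominee selection easy, or do the properties themselves cause the hardness?

The natural property to examine is Tideman's *independence of clones* [23], which was introduced to protect elections against strategic nomination. Its stronger relative, *composition consistency*, is due to Laffond *et al.* [14], and Berker *et al.* [3] recently proposed it as a further barrier to such behavior. Dutta *et al.* [11] showed that strategic candidacy cannot be avoided by nondictatorial, unanimous, resolute procedures when candidates do not vote. Their theorem says that strategic choices matter, but not how hard they are to make. Camara [5] has combined axioms with computational tractability in the different setting of individual choice under risk.

#### Our Contribution

Our main result is an impossibility theorem (Theorem 8).

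> Unless P = NP, no voting rule is independent of clones, Pareto efficient, and margin-based while having a polynomial-time Possible President problem.

The theorem concerns the nonunique-winner model with an unbounded number of voters, and it holds for parties of size at most two. It also covers every clone-independent refinement of a Pareto-efficient margin-based rule, so ties may be broken by looking at individual ballots. We show that each axiom is needed (Proposition 10). A variant gives hardness for every fixed number $n\ge3$ of voters, for clone-independent rules in which no voter has a veto between two clones (Theorem 9).

Our second result classifies all composition-consistent rules, for each fixed number of voters and in both winner models (Theorem 11). The complexity depends only on the size of the subelections that determine whether a candidate wins.

| Winning is determined by | Party size at most 2 | Party size 3 or more |
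|---|---|---|
| pairs of candidates | P | P |
| triples, but not pairs | P | NP-complete |
| neither | NP-hard | NP-hard |

Suppose that P ≠ NP. Then among composition-consistent rules, the tractable resolute ones are exactly the dictatorships and inverse dictatorships (Corollary 12). In the nonunique-winner model, the only tractable anonymous and Pareto-efficient one elects all Pareto-optimal candidates (Corollary 13).

Finally, a short direct reduction shows NP-hardness with eight voters for every refinement of Split Cycle (Proposition 14). This covers ranked pairs and River with arbitrary tie-breaking.

Our starting point is the three-voter reduction of [7]. It chains gadgets together and lets each variable choose between two isomorphic routes. We also offer two isomorphic choices, but we nest the gadgets inside clone sets. Nested cyclic elections were used for Copeland voting in [20].

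The main difficulty is that the axioms say almost nothing about unintended nominations, so we cannot guarantee that our gadgets work. We therefore use a reduction that repairs itself. Whenever a winning nomination does not encode a solution, we extract smaller gadgets from it and start again. The axioms guarantee that the gadgets never become too small to use.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$.

### 2.1 Elections and Axioms

An *election* $E=(C,V)$ consists of a finite nonempty set $C$ of candidates, taken from an infinite supply of names, and a nonempty list $V$ of linear orders over $C$. The *margin* $m(a,b)$ is the number of votes ranking $a$ above $b$ minus the number ranking $b$ above $a$. We say that $a$ *defeats* $b$ if $m(a,b)>0$. A *clone set* is a nonempty set of candidates that appear consecutively in every vote.

Let $E$ and $F$ be elections with equally many voters. To *substitute* $F$ for a candidate $x$ of $E$, we replace $x$ in the $i$-th vote of $E$ by the $i$-th vote of $F$, for every $i$. When we just replace $x$ by a clone set, the order within that set is arbitrary.

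A *voting rule* $f$ assigns a nonempty set $f(E)\subseteq C$ of winners to each election. It *refines* a rule $g$ if always $f(E)\subseteq g(E)$. It is

- *resolute* if there is always exactly one winner;
- *anonymous* if the order of the votes is irrelevant;
- *Pareto efficient* if $b$ never wins when all voters prefer some fixed candidate $a$ to $b$;
- *margin-based* if elections with the same candidates and margins have the same winners, even when their numbers of voters differ;
- *independent of clones* if deleting one member of a clone set $K$ with $|K|\ge2$ changes neither the winners outside $K$ nor whether $K$ contains a winner;
- *composition-consistent* if substituting $F$ for $x$ in $E$ gives the winner set $(f(E)\setminus\{x\})\cup f(F)$ when $x\in f(E)$, and the winner set $f(E)$ otherwise.

Composition consistency implies independence of clones. Independence of clones in turn implies that the names of the candidates are irrelevant, since a candidate can be renamed by adding a clone and deleting the original.

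The *Pareto rule* elects every candidate to whom no other candidate is unanimously preferred. The *uncovered set* consists of the candidates covered by nobody, where $a$ *covers* $b$ if $a$ defeats $b$ and everyone who defeats $a$ also defeats $b$. *Split Cycle* [13] elects $c$ if, for each $a$ that defeats $c$, there is a path from $c$ to $a$ whose arcs all have margin at least $m(a,c)$. Schulze voting, ranked pairs, and River refine Split Cycle [10, 13].

### 2.2 Possible President

An instance of Possible President for $f$ consists of an election, a partition of its candidates into *parties*, and a distinguished party. A *nomination* is a set containing exactly one candidate of each party. Restricting the votes to a nomination gives the *reduced election*. The question is whether the distinguished party's nominee wins some reduced election.

Unless stated otherwise, we use the *nonunique-winner model*, as in [7, 12], where winning means belonging to the winner set. In the *unique-winner model* it means being the only winner. In either model, losing means not winning.

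We use both many-one and Turing reductions, always running in polynomial time. Hardness of either kind excludes a polynomial-time algorithm unless P = NP. We make no assumption on the complexity of computing $f$.

An oracle for Possible President determines winners, by making all parties singletons. It also finds a winning nomination whenever one exists: go through the parties and shrink each to a single member for which the answer remains positive.

All our reductions start from the NP-complete problem 2-Balanced 3-SAT [4]. Its input is a CNF formula $\varphi$ with three literals in each clause, in which every literal $x$ or $\bar x$ has exactly two occurrences.

### 2.3 Nested Elections

A *pointed election* is an election with a candidate named $p$. The other candidates are its *rivals*. For a set $T$ of rivals, the *restriction* $E[T]$ is obtained by deleting all rivals outside $T$. We write $E[c]$ for $E[\{c\}]$.

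For pointed elections with equally many voters, the *product* $E\cdot F$ is obtained by substituting $F$ for $p$ in $E$. Rivals of different factors are always regarded as distinct candidates. The product is associative, and the election containing only $p$ is its identity. Restricting a product amounts to restricting each factor.

The candidates of $F$ form a clone set in $E\cdot F$. Deleting clones one at a time gives the following.

**Observation 1.** *Let $f$ be independent of clones.*

1. *Replacing a rival by a clone set does not change whether $p$ wins.*
2. *If $p$ wins $E\cdot F$, then $p$ wins $E$.*
3. *If $p$ wins $E$ and an election $F$ is substituted for $p$, then some candidate of $F$ wins the resulting election.*

## 3 Clone-Independent Rules

### 3.1 Switch Systems

We first put satisfiability into a convenient form. A *switch system* consists of a set of *ports* with two partitions. The first divides the ports into parties of size at most two. The second divides them into nonempty sets $A_1,B_1,\dots,A_d,B_d$, and we call $(A_j,B_j)$ the $j$-th *switch*.

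A nomination *violates* switch $j$ if it meets $A_j$ but not $B_j$. It is *exact* if, for each $j$, it meets either both sets or neither.

**Lemma 2.** *From a formula $\varphi$ one can construct in polynomial time a switch system with the following properties. If $\varphi$ is satisfiable, then there is an exact nomination. If some nomination violates no switch, then $\varphi$ is satisfiable.*

*Proof.* Create a party $\{t_x,t_{\bar x}\}$ for each variable $x$. Create parties $\{u_o,\bar u_o\}$ and $\{w_o,\bar w_o\}$ for each literal occurrence $o$, and a party $\{s_\psi\}$ for each clause $\psi$. The switches are as follows.

| One switch for each | $A$ | $B$ |
|---|---|---|
| literal $\lambda$ | $\{u_o: o\text{ is an occurrence of }\lambda\}$ | $\{t_\lambda\}$ |
| occurrence $o$ | $\{\bar u_o\}$ | $\{\bar w_o\}$ |
| clause $\psi$ | $\{s_\psi\}$ | $\{w_o:o\in\psi\}$ |

Given a satisfying assignment, nominate every $s_\psi$, and nominate $t_\lambda$ for each true literal $\lambda$. Nominate $u_o,w_o$ for occurrences of true literals and $\bar u_o,\bar w_o$ for all other occurrences. This nomination is exact.

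Conversely, let $N$ violate no switch, and make $\lambda$ true exactly if $t_\lambda\in N$. Each clause contains an occurrence $o$ with $w_o\in N$. Then $\bar w_o\notin N$, so $\bar u_o\notin N$, and hence $u_o\in N$. It follows that the literal of $o$ is true. ∎

### 3.2 A Reduction That Repairs Itself

The next definition contains everything that we need to know about a rule apart from its independence of clones.

**Definition 3.** A *tower of height $d$* for $f$ is a sequence $G_0,\dots,G_d$ of pointed elections with equally many voters, together with a rival $a_j$ of each $G_j$, such that:

- **(T1)** $p$ wins $G_0\cdot G_1\cdots G_d$.
- **(T2)** For each $j\in[d]$, candidate $p$ loses every election of the form
$$K\cdot G_j[c_1]\cdots G_j[c_r]\cdot G_j[a_j],$$
where $r\ge0$, the $c_i$ are rivals of $G_j$, and $K$ is a product of any number of restrictions of $G_0,\dots,G_{j-1}$.

Thus $p$ can survive the rivals of $G_j$ when they appear together, but loses to $a_j$ when they appear in separate factors. The definition says nothing about the exponentially many cases in between.

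**Lemma 4.** *Let $f$ be independent of clones. Suppose that we are given a formula $\varphi$ whose switch system has $d$ switches, and a tower of height $d$ for $f$. Then the satisfiability of $\varphi$ can be decided in polynomial time with an oracle for Possible President. All queries have parties of size at most two and the same number of voters as the tower.*

*Proof.* A *$j$-block* is a restriction $G_j[T]$ with $T\neq\emptyset$. Its *weight* is $|T|-1$.

Our algorithm maintains a *state*. For each $j\in[d]$, a state has a *head* $H_j$ and a *tail* $R_j$, both stored as products of $j$-blocks. Tails may be empty products. We require that each head $H_j$ contains a marked copy of $a_j$, and that $p$ wins
$$W=G_0\cdot H_1\cdot R_1\cdots H_d\cdot R_d .$$
The *weight* of the state is the total weight of the blocks in its heads. Tails do not count. By (T1), we can start with $H_j=G_j$ and empty tails.

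**Claim 5.** *In every state, each head has a block with at least two rivals.*

*Proof of the claim.* Suppose that all blocks of $H_j$ have a single rival. Cut the product $W$ immediately after the block containing the marked copy of $a_j$. By Observation 1(2), $p$ wins the resulting prefix. This contradicts (T2). ◁

**Construction.** From a state we build an instance $\mathcal I$ of Possible President. For each $j\in[d]$, let $a$ be the marked rival of $H_j$. By Claim 5, we can choose a rival $b\ne a$ of $H_j$ whose block has at least two rivals. We suppress the dependence of $a$ and $b$ on $j$.

Take two copies $H_j'$ and $H_j''$ of $H_j$, and write $c'$ and $c''$ for the two copies of a rival $c$. Form the election
$$G_0\cdot H_1'\cdot H_1''\cdot R_1\cdots H_d'\cdot H_d''\cdot R_d .$$
In it, replace

- the rival $a'$ of $H_j'$ by the clone set $\{a'\}\cup A_j$, for each $j$;
- the rival $b'$ of $H_j'$ by the clone set $B_j$, for each $j$;
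- the rival $a_0$ of $G_0$ by a clone set $\{a_0,e_1,\dots,e_d\}$.

The ports keep their parties from the switch system. For each $j$, we add the party $\{b'',e_j\}$, and the party $\{c',c''\}$ for every rival $c\neq b$ of $H_j$. All remaining candidates form singleton parties. The distinguished party is $\{p\}$.

**Correctness.** We first show that a negative answer on $\mathcal I$ can be trusted.

**Claim 6.** *If $\varphi$ is satisfiable, then $\mathcal I$ is a yes-instance.*

*Proof of the claim.* Extend an exact nomination of the ports as follows. If it meets both $A_j$ and $B_j$, nominate $e_j$ and all $c'$ with $c\ne b$. Then all of $H_j'$ is present, with $a'$ and $b'$ replaced by clone sets, and no rival of $H_j''$ is present.

If it meets neither set, nominate all rivals of $H_j''$. Then no rival of $H_j'$ is present.

In both cases exactly one copy of $H_j$ remains. The reduced election is therefore obtained from $W$ by renaming rivals and replacing rivals by clone sets. By Observation 1(1), $p$ wins it. ◁

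A positive answer might instead come from a nomination that violates a switch. In that case we make progress.

**Claim 7.** *From a winning nomination $N$ for $\mathcal I$ that violates a switch, we can compute a state of strictly smaller weight with at most $2d$ additional candidates.*

*Proof of the claim.* Consider each clone set introduced in the construction. If it contains a nominee, contract its nominated members back to the single rival that it replaced. By Observation 1(1), $p$ still wins. The resulting election has the form
$$G_0\cdot H_1[X_1']\cdot H_1[X_1'']\cdot R_1\cdots H_d[X_d']\cdot H_d[X_d'']\cdot R_d ,\tag{1}$$
where $X_j'$ and $X_j''$ are sets of rivals of $H_j$. We discard blocks that have become empty.

Because of the parties $\{c',c''\}$, every rival of $H_j$ other than $a$ and $b$ lies in exactly one of $X_j'$ and $X_j''$. The rival $a$ lies in at least one. In particular, (1) has at most $2d$ more candidates than $W$. We turn (1) into a state by choosing a new head and tail for each $j$.

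*Case 1: $a\in X_j'$.* The new head is $H_j[X_j']$, with its copy of $a$ marked. The new tail is $H_j[X_j'']\cdot R_j$. The new head is a restriction of the old one, so its weight does not increase.

If moreover $b\notin X_j'$, the weight strictly decreases. Indeed, the block of $b$ had $t\ge2$ rivals and weight $t-1$, and it now contributes at most $t-2$.

*Case 2: $a\notin X_j'$.* Now $a\in X_j''$. The new head is $H_j[X_j']\cdot H_j[X_j'']$, with this copy of $a$ marked, and the tail is unchanged.

Each old block, say with $t$ rivals, gives rise to two parts. They share at most one rival, because $X_j'\cap X_j''\subseteq\{b\}$. If both parts are nonempty, their total weight is at most $(t+1)-2=t-1$. If one is empty, the total weight is again at most $t-1$. So the weight of the head does not increase.

If $N$ violates switch $j$, then $a\in X_j'$ and $b\notin X_j'$. Thus at least one head becomes lighter, and none becomes heavier. ◁

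The algorithm repeats the following round. It builds $\mathcal I$ from the current state and asks the oracle.

- If the answer is negative, it declares $\varphi$ unsatisfiable. This is correct by Claim 6.
- Otherwise it uses the oracle to find a winning nomination. If no switch is violated, it declares $\varphi$ satisfiable. This is correct by Lemma 2.
- In the remaining case it continues with the state given by Claim 7.

The weight is a nonnegative integer, and initially it is less than the number of candidates in the tower. So there are polynomially many rounds. Each round adds at most $2d$ candidates to the state, so all states and queries have polynomial size. ∎

### 3.3 The Impossibility Theorem

It remains to obtain towers from axioms. The *cyclic election* $Z_L$ has candidates $z_1,\dots,z_L$, and its votes are the $L$ cyclic shifts of $z_1\,z_2\cdots z_L$.

Each candidate is ranked below its cyclic predecessor in all votes but one, so the predecessor has margin $L-2$ over it. No margin is larger, because every candidate is first in some vote.

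**Theorem 8.** *Let $f$ be a clone-independent rule that refines some Pareto-efficient margin-based rule. Then Possible President for $f$ is NP-hard under Turing reductions, even if no party has more than two members. In particular, this holds whenever $f$ itself is independent of clones, Pareto efficient, and margin-based.*

*Proof.* Let $g$ be a Pareto-efficient margin-based rule refined by $f$. By Lemma 4, it suffices to construct a tower of any given height $d$ in time polynomial in $d$, using the oracle.

**Construction.** We use $2d+2$ voters. For $j=0,\dots,d$, let $G_j$ be $Z_{2j+2}$ together with $d-j$ pairs of mutually reversed votes. These pairs do not affect the margins.

We choose the candidate $p$ of $G_j$ inductively. Suppose that $p$ wins $G_0\cdots G_{j-1}$. For $j=0$ this is the empty product, which $p$ certainly wins. Substitute $G_j$ for $p$. By Observation 1(3), some candidate of $G_j$ wins, and the oracle finds one. Rename it $p$, and let $a_j$ be its cyclic predecessor. This establishes (T1).

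**Correctness.** To prove (T2), call an election *$q$-realizable* if some election with $q$ voters has the same candidates and margins. This property has three closure properties.

- It is preserved under restriction.
- A $q$-realizable election is $(q+2)$-realizable, by adding a pair of reversed votes.
- If $E$ and $F$ are $q$-realizable, then so is $E\cdot F$. Indeed, the margins of a product depend only on the margins of its factors, so we may multiply the two $q$-voter realizations.

Now fix $j\in[d]$ and consider an election
$$M=K\cdot G_j[c_1]\cdots G_j[c_r]\cdot G_j[a_j]$$
as in (T2). For $i<j$, the election $G_i$ is $(2i+2)$-realizable, and $2i+2\le 2j$. Hence $K$ is $2j$-realizable.

Each remaining factor has just two candidates. Their margin is even and has absolute value at most $2j$, so this factor is $2j$-realizable too.

Therefore some election $M^*$ with $2j$ voters has the same margins as $M$. The last copy of $a_j$ has margin $2j$ over $p$, so all voters of $M^*$ prefer it to $p$. It follows that $p\notin g(M^*)=g(M)$, and thus $p\notin f(M)$. ∎

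Theorem 8 applies to Schulze voting [22], to Split Cycle [13], and to the uncovered set [3]. It also applies to all their clone-independent refinements, such as ranked pairs with the tie-breaking of Zavist and Tideman [25].

The same method gives hardness for a constant number of voters under a different assumption. Say that a rule for $n$-voter elections has *no veto between clones* if $b$ loses whenever $\{a,b\}$ is a clone set and at least $n-1$ voters prefer $a$ to $b$. For $n\ge3$, every refinement of the uncovered set has this property.

**Theorem 9.** *Fix $n\ge3$, and let $f$ be a clone-independent rule for $n$-voter elections with no veto between clones. Then Possible President for $f$ is NP-hard under Turing reductions, even if no party has more than two members.*

*Proof.* Let every $G_j$ be $Z_n$, and choose $p$ and $a_j$ as in the previous proof. Then (T1) holds. In any product ending with $G_j[a_j]$, the two candidates of this last factor form a clone set, and $n-1$ voters prefer $a_j$ to $p$. So (T2) holds as well, and Lemma 4 applies. ∎

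### 3.4 The Assumptions Are Needed

**Proposition 10.** *For any two of the axioms of clone independence, Pareto efficiency, and being margin-based, some rule satisfying both has a quasi-polynomial-time algorithm for Possible President.*

*Proof.* The rule that elects everyone is independent of clones and margin-based, and all its instances are yes-instances.

The Pareto rule is independent of clones and Pareto efficient. A candidate $c$ can win under it exactly if each other party has a member that is not unanimously preferred to $c$. This can be checked in polynomial time.

For the remaining pair we use a variation on the Banks set [2]. Let $c$ win $(C,V)$ if there is a set $D$ of at most $\log_2|C|$ candidates, all defeated by $c$, such that nobody defeats every member of $D\cup\{c\}$. This definition is margin-based. It is Pareto efficient, since a candidate unanimously preferred to $c$ defeats both $c$ and everyone whom $c$ defeats.

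To see that a winner exists, put $C_0=C$. Choose $c_i\in C_i$ defeated by fewer than half of the members of $C_i$, which is possible by averaging. Let $C_{i+1}$ consist of the members of $C_i$ that defeat $c_i$. The first $r$ with $C_{r+1}=\emptyset$ is at most $\log_2|C|$, and $c_r$ wins with $D=\{c_0,\dots,c_{r-1}\}$.

For an instance with $k$ parties, try every member $c$ of the distinguished party. Try every set $D$ of at most $\log_2k$ candidates defeated by $c$ and taken from distinct other parties. Accept if each remaining party has a member that does not defeat all of $D\cup\{c\}$. There are $|C|^{O(\log k)}$ choices to try. ∎

The uncovered set shows that the three axioms do not force hardness in the unique-winner model. Covering is transitive, so a candidate is the only uncovered one exactly if it defeats all other nominees. Whether this can happen is checked party by party. For resolute rules, of course, the two models coincide.

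Nor do the axioms force hardness of Necessary President, which asks whether a candidate $p$ wins for *all* nominations of the other parties. Under the uncovered set, try each $a$ from another party that defeats $p$. Then $a$ can be made to cover $p$ exactly if each remaining party has a member that defeats $p$ or does not defeat $a$.

## 4 Composition-Consistent Rules

In this section we fix a number $n\ge1$ of voters and a composition-consistent rule $f$ for $n$-voter elections. In both winner models, Observation 1(1) holds, and
$$p\text{ wins }E\cdot F\quad\Longleftrightarrow\quad p\text{ wins both }E\text{ and }F.\tag{2}$$

### 4.1 A Trichotomy

Fix either winner model. We call $f$ *$r$-local* if, for every pointed election $E$, candidate $p$ wins $E$ exactly when it wins $E[T]$ for all sets $T$ of at most $r$ rivals. We call $f$ *hereditary* if $p$ wins every restriction of a pointed election that it wins. Every $r$-local rule is hereditary, and every 1-local rule is 2-local.

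Our hardness proofs build gadgets from minimal counterexamples, in the spirit of the theorem of Lewis and Yannakakis [15] on hereditary graph properties.

**Theorem 11.** *Let $f$ be a composition-consistent rule for a fixed number of voters. In either winner model, the following holds for Possible President, with hardness under many-one reductions.*

1. *If $f$ is 1-local, the problem is in P.*
2. *If $f$ is 2-local but not 1-local, the problem is in P for parties of size at most two. It is NP-complete in general, and already for parties of size at most three.*
3. *If $f$ is not 2-local, the problem is NP-hard already for parties of size at most two.*

*Proof.*

**Algorithms.** Since $n$ is fixed, the behavior of $f$ on at most three candidates is given by a finite table. In particular, the problem is in NP for every 2-local rule.

Try each member of the distinguished party as its nominee $p$. If $f$ is 1-local, check whether every other party has a member $c$ such that $p$ wins $E[c]$.

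If $f$ is 2-local and parties have size at most two, represent each party's choice by a Boolean variable or a constant. We must avoid nominating any set $T$ of at most two rivals for which $p$ loses $E[T]$. This is an instance of 2-SAT.

**Hardness if $f$ is not hereditary.** Choose a pointed election $E$ that $p$ wins and that has a restriction that $p$ loses. Let $X$ be an inclusion-minimal set of rivals such that $p$ loses $E[X]$. It is nonempty. Let $S$ be an inclusion-minimal superset of $X$ such that $p$ wins $G=E[S]$. Choose $a\in X$ and $b\in S\setminus X$. By minimality,
$$p\text{ wins }G\text{ and }G[X\setminus\{a\}],\qquad p\text{ loses }G[T]\text{ whenever }X\subseteq T\subsetneq S.\tag{3}$$
The election $G$ depends only on $f$.

Given $\varphi$, take its switch system from Lemma 2. Form the product of $d+1$ copies of $G$, numbered $0,\dots,d$. In each copy $j\ge1$, replace $a$ by the clone set $A_j$ and $b$ by the clone set $B_j$. The ports keep their parties.

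In each copy $j\ge1$, every rival in $S\setminus(X\cup\{b\})$ forms a party with its own new clone of the rival $a$ of copy 0. All other candidates form singleton parties, and $\{p\}$ is distinguished. Copy 0 is always complete up to clones, so $p$ always wins that factor.

An exact nomination of the ports can be extended so that, up to clones, every copy $j\ge1$ becomes either $G$ or $G[X\setminus\{a\}]$. Then $p$ wins by (2) and (3).

If a nomination violates switch $j$, then copy $j$ becomes, up to clones, some $G[T]$ with $X\subseteq T\subseteq S\setminus\{b\}$. Then $p$ loses. By Lemma 2, $p$ can win exactly if $\varphi$ is satisfiable. All parties have size at most two.

**Hardness if $f$ is hereditary.** Call a pointed election *critical* if $p$ loses it but wins all its proper restrictions. A hereditary rule is $r$-local exactly if every critical election has at most $r$ rivals. Suppose that $f$ is not 1-local, and fix a critical election $G$ with at least two rivals. If $f$ is not 2-local, choose $G$ with at least three rivals.

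Create a candidate $u_o$ for each literal occurrence $o$ of $\varphi$. For each variable $x$, take a copy of $G$. Replace one rival by the clone set of all $u_o$ with $o$ an occurrence of $x$. Replace a second rival by the corresponding clone set for $\bar x$. Make all other rivals singleton parties. Then $p$ loses this factor exactly if occurrences of both $x$ and $\bar x$ are nominated.

For party size three, take the product of these factors and create a party $\{u_o:o\in\psi\}$ for each clause $\psi$. By (2), $p$ can win exactly if one literal can be chosen from each clause without choosing two opposite literals. This is equivalent to the satisfiability of $\varphi$.

If $G$ has at least three rivals, use the parties $\{u_o,\bar u_o\}$ instead. For each clause $\psi$, add one more copy of $G$ to the product. Name three of its rivals $\bar u_o$, for $o\in\psi$, and make the others singleton parties. Candidate $p$ wins this factor exactly if $u_o$ is nominated for some $o\in\psi$. Again $p$ can win exactly if $\varphi$ is satisfiable, and now all parties have size at most two. ∎

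All three cases occur. The Pareto rule is 1-local.

For the second case, take three voters and the nonunique-winner model. Exclude $c$ exactly if there are $x,y$ such that the votes on $\{x,y,c\}$ read $x\,y\,c$, then $y\,c\,x$, then $c\,x\,y$. The first voter's favorite is never excluded. No clone set contains exactly two members of such a triple, which makes the rule composition-consistent. It is 2-local but not 1-local.

The third case contains, for $n\ge3$ and in the nonunique-winner model, every composition-consistent rule that follows strict majorities between two candidates. Indeed, a winner of $Z_n$ loses the two-candidate election against its predecessor, so such a rule is not hereditary. An example is ranked pairs with ties broken by a fixed voter, which is resolute and composition-consistent [3, Theorem 2]. For this rule, Possible President is therefore NP-complete already with three voters and parties of size two.

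### 4.2 Dictatorships and the Pareto Rule

A *dictatorship* always elects exactly the first choice of one fixed voter. An *inverse dictatorship* always elects exactly the last choice of one fixed voter. These rules are composition-consistent and 1-local.

We use Arrow's theorem [1] in the following form. Suppose that a function maps lists of $n$ linear orders over three candidates to linear orders. Suppose also that it respects unanimous comparisons and orders each pair using only the voters' comparisons of that pair. Then it always returns the order of one fixed voter. Without unanimity, inverse dictatorships appear as well, as in Wilson's version of the theorem [24].

**Corollary 12.** *Let $f$ be a resolute composition-consistent rule for a fixed number of voters. If $f$ is a dictatorship or an inverse dictatorship, then Possible President is in P. Otherwise it is NP-hard, even for parties of size at most two.*

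*Proof.* By Theorem 11, it suffices to show that a hereditary resolute $f$ is a dictatorship or an inverse dictatorship.

In a given election, write $x\succ y$ if $x$ wins the subelection on $\{x,y\}$. This relation is a tournament. By heredity, the winner of each triple is above both other members, so there is no directed triangle. Thus $\succ$ is a linear order, and $f$ elects its maximum.

Since names are irrelevant, either the preferred candidate wins every unanimous two-candidate election, or it loses every such election. Apply Arrow's theorem to $\succ$ in the first case and to its reverse in the second. It follows that all two-candidate elections are decided according to one fixed voter, or all are decided against that voter. Hence $\succ$ is always that voter's order, or always its reverse. ∎

**Corollary 13.** *Let $f$ be an anonymous, Pareto-efficient, composition-consistent rule for a fixed number $n$ of voters. In the nonunique-winner model, Possible President is in P if $f$ is the Pareto rule. Otherwise it is NP-hard, even for parties of size at most three.*

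*Proof.* By Theorem 11, it suffices to show that a 1-local $f$ is the Pareto rule. Suppose that a candidate loses a two-candidate election in which only $k<n$ voters prefer its opponent. By anonymity and the irrelevance of names, it loses whenever exactly $k$ voters prefer the opponent.

Take a directed cycle on $n+2$ candidates. For $i\in[n]$, let exactly $k$ voters, not including voter $i$, agree with the $i$-th arc, and let the other voters reverse it. Let all voters agree with the last two arcs.

Each voter agrees with some arc and reverses some arc. Each voter's comparisons are therefore acyclic and extend to a linear order. In the resulting election, every candidate loses the two-candidate election against its predecessor. By 1-locality there is no winner, a contradiction.

So a candidate loses a two-candidate election exactly if its opponent is unanimously preferred. By 1-locality, $f$ is the Pareto rule. ∎

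## 5 Refinements of Split Cycle

Some ways of breaking ties destroy independence of clones [25], and then the previous sections do not apply. For the rules named in [7], all tie-breaking methods can be handled at once by changing the weights in the four-voter Possible President construction of that paper.

**Proposition 14.** *For every refinement $f$ of Split Cycle, Possible President is NP-hard under many-one reductions in both winner models, even with eight voters and parties of size at most two.*

*Proof.* Let $\varphi$ be an instance of 2-Balanced 3-SAT.

**Construction.** The candidates are $p$, the literals, the literal occurrences, and the clauses. For each variable $x$ there are parties $\{x,\bar x\}$, $\{x^1,\bar x^1\}$, and $\{x^2,\bar x^2\}$, where superscripts number the occurrences. All other parties are singletons, and $\{p\}$ is distinguished. We create four types of arcs and leave all other pairs tied:

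1. from $p$ to each literal, with margin 4;
2. from each literal to its two occurrences, with margin 4;
3. from each occurrence to its clause, with margin 4;
4. from each clause to $p$, with margin 2.

We realize these margins by a standard extension of McGarvey's construction [17]. For a partition $X_1,Y_1,\dots,X_r,Y_r,R$ of the candidates, consider the two votes
$$\overrightarrow{X_1}\,\overrightarrow{Y_1}\cdots\overrightarrow{X_r}\,\overrightarrow{Y_r}\,\overrightarrow{R}\qquad\text{and}\qquad\overleftarrow{R}\,\overleftarrow{X_r}\,\overleftarrow{Y_r}\cdots\overleftarrow{X_1}\,\overleftarrow{Y_1},$$
where the arrows denote a fixed order and its reverse. These votes give margin 2 from $X_i$ to $Y_i$ and tie all other pairs. Thus two votes realize any vertex-disjoint union of in-stars and out-stars.

We use two such pairs of votes for types 1 and 3 together, one pair for type 2 alone, and one pair for types 2 and 4 together. This gives eight votes.

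**Correctness.** Given a satisfying assignment, nominate the true literals and their occurrences. Every nominee other than $p$ has an incoming arc of margin 4, and the arcs of margin 4 form an acyclic graph. No such nominee is a Split Cycle winner, so $p$ is the unique winner under $f$.

Conversely, if $p$ wins under $f$, then it is a Split Cycle winner and has a path to every clause. Such a path passes through a nominated literal that occurs in the clause. Hence the nominated literals satisfy $\varphi$. ∎

## 6 Conclusions and Future Research

The hardness of nominee selection in Schulze voting cannot be removed by redesigning the rule, as long as the rule stays independent of clones, Pareto efficient, and margin-based. For composition-consistent rules and any fixed number of voters, we have determined exactly when Possible President is tractable, assuming P ≠ NP. Among the resolute ones, only dictatorships and inverse dictatorships remain.

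Theorem 8 uses Turing reductions and a number of voters linear in the size of the formula. In particular, it does not imply the three-voter bound of [7] for Schulze voting itself. We do not know whether some constant number of voters suffices for all rules covered by the theorem, or whether its reduction can be made many-one. It would also be interesting to find axioms that force hardness of Necessary President [9] or of deciding whether a Nash-stable nomination exists [8].

## References

[1] K. J. Arrow. *Social Choice and Individual Values*. Second edition, Wiley, 1963.

[2] J. S. Banks. Sophisticated voting outcomes and agenda control. *Social Choice and Welfare* 1, 1985.

[3] R. E. Berker, S. Casacuberta, I. Robinson, C. Ong, V. Conitzer, and E. Elkind. From independence of clones to composition consistency: A hierarchy of barriers to strategic nomination. arXiv:2502.16973, 2025.

[4] P. Berman, M. Karpinski, and A. D. Scott. Approximation hardness of short symmetric instances of MAX-3SAT. ECCC Report TR03-049, 2003.

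[5] M. K. Camara. Computationally tractable choice. In *Proc. EC*, 2022.

[6] K. Cechlárová, J. Lesca, D. Trellová, M. Hančová, and J. Hanč. Hardness of candidate nomination. *Autonomous Agents and Multi-Agent Systems* 37, 2023.

[7] K. Cechlárová, J. Rothe, Š. Schierreich, and I. Schlotter. Navigating the complexity landscape of nominee selection in Schulze voting. arXiv:2604.11933, 2026.

[8] K. Cechlárová, J. Rothe, Š. Schierreich, I. Schlotter, and J. Woitaschik. Complexity of Nash-stable nominations in elections with parties. arXiv:2612.48522.

[9] K. Cechlárová and I. Schlotter. Necessary President in elections with parties. In *Proc. AAMAS*, 2026. arXiv:2602.10601.

[10] M. Döring, M. Brill, and J. Heitzig. The River method. arXiv:2504.14195, 2025.

[11] B. Dutta, M. O. Jackson, and M. Le Breton. Strategic candidacy and voting procedures. *Econometrica* 69, 2001.

[12] P. Faliszewski, L. Gourvès, J. Lang, J. Lesca, and J. Monnot. How hard is it for a party to nominate an election winner? In *Proc. IJCAI*, 2016.

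[13] W. H. Holliday and E. Pacuit. Split Cycle: A new Condorcet-consistent voting method independent of clones and immune to spoilers. *Public Choice* 197, 2023.

[14] G. Laffond, J. Lainé, and J.-F. Laslier. Composition-consistent tournament solutions and social choice functions. *Social Choice and Welfare* 13, 1996.

[15] J. M. Lewis and M. Yannakakis. The node-deletion problem for hereditary properties is NP-complete. *Journal of Computer and System Sciences* 20, 1980.

[16] G. Lisowski. Strategic nominee selection in tournament solutions. In *Proc. EUMAS*, 2022.

[17] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.

[18] N. Misra. On the parameterized complexity of party nominations. In *Proc. ADT*, 2019.

[19] J. Rothe and J. Woitaschik. Conference paper on the Possible and Necessary President problems in Schulze voting, as cited in [7].

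[20] I. Schlotter and K. Cechlárová. Candidate nomination for Condorcet-consistent voting rules. arXiv:2502.03197, 2025.

[21] I. Schlotter, K. Cechlárová, and D. Trellová. Parameterized complexity of candidate nomination for elections based on positional scoring rules. *Autonomous Agents and Multi-Agent Systems* 38, 2024.

[22] M. Schulze. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. *Social Choice and Welfare* 36, 2011.

[23] T. N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare* 4, 1987.

[24] R. Wilson. Social choice theory without the Pareto principle. *Journal of Economic Theory* 5, 1972.

[25] T. M. Zavist and T. N. Tideman. Complete independence of clones in the ranked pairs rule. *Social Choice and Welfare* 6, 1989.
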